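# Why Does the Rolling Horizon Theorem Hold? A Short Proof via Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rolling Horizon Theorem of Yue and Al Kontar (2020) gives a threshold beyond which looking ahead in Bayesian optimization (BO) is worth its cost in model error. The original argument treats horizon two and leaves longer horizons to an induction. We instead compute the worst-case margin of rollout over the greedy algorithm exactly, with one telescoping sum. This settles all horizons together and shows that the threshold is necessary as well as sufficient. The printed statement leaves some conventions implicit; we state them and show by examples why they are needed. The same sum also gives the classical proof of that paper's other result, that sequentially improving heuristics are rollout improving.

## 1 Introduction

Bayesian optimization spends a small budget of evaluations of an unknown function under the guidance of a surrogate model. A greedy method values a sample by its immediate reward. Rollout also simulates the samples that would follow. Each simulated step adds some profit, and each relies on a surrogate that may be wrong. When does the profit exceed the error?

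Yue and Al Kontar (2020), hereafter YK, answer this with their main result, the Rolling Horizon Theorem (their Theorem 3, the explicit form of their Theorem 2). Suppose the $i$-th step of lookahead earns $\phi(i)$, the model error is at most $\bar e_k$, and the discount factor is $\alpha$. The theorem identifies the feasible horizons at stage $k$ of $N$ as

$$
h^*=\Big\{h\ge 2:\ \sum_{i=2}^{h}\alpha^{i-2}\phi(i)>\bar e_k\,\frac{1-\alpha^{N-k}}{1-\alpha}\Big\}. \tag{1}
$$

The only earlier proof we know is theirs. For $h=2$, it splits off the first step of a recursion, bounds the tail and recombines the two pieces. It then appeals to an induction that is not written out. Since it uses only lower bounds, it does not address necessity.

In this work we sum the recursion before estimating anything. Profit and error then separate, and the right side of the inequality in (1) is simply the penalty of the constant error $\bar e_k$. No base case, tail estimate or induction on $h$ is needed, and the converse comes from the same line. We use no result of YK or of any other paper.

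For completeness we also prove YK's rollout improvement theorem (their Theorem 1). Our proof is shorter than theirs, but it is the classical argument, and we do not claim that it improves on the best known one. The simplification we claim concerns the Rolling Horizon Theorem.

Sec. 2 fixes notation. Sec. 3 treats rollout improvement and Sec. 4 proves the main theorem; the two sections are independent. Sec. 5 gives examples, and Sec. 6 discusses earlier work.

## 2 Background

### 2.1 Bayesian Optimization

We seek the maximum of a function on a design space $\mathcal X$. The state $s_k$ at stage $k\in\{1,\dots,N\}$ is the data gathered so far. After a point $x_{k+1}\in\mathcal X$ is chosen, the surrogate supplies the law of the response $y_{k+1}$. Appending $(x_{k+1},y_{k+1})$ to $s_k$ gives $s_{k+1}$. No structure of the surrogate or of $\mathcal X$ is used below, so a sampling action may also include a choice of information source.

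### 2.2 Dynamic Programming

Sampling $x$ in state $s$ at stage $k$ earns $r_k(s,x)$. A policy $\mu$ consists of rules $\mu_k$ from states to sampling points. For $\alpha\in[0,1]$, its reward-to-go is

$$
R_k^\mu(s)=\mathbb E^\mu\Big[\sum_{\ell=k}^N\alpha^{\ell-k}r_\ell(s_\ell,\mu_\ell(s_\ell))\,\Big|\,s_k=s\Big],\qquad R^\mu_{N+1}=0 .
$$

As is implicit in YK, rules and value functions are measurable, and rewards and values are integrable. We read $(1-\alpha^n)/(1-\alpha)$ as $\sum_{t=0}^{n-1}\alpha^t$, which covers $\alpha=1$.

Our only tool is the following identity. If $v_{b+1}=0$, then adjacent terms cancel to give

$$
v_a=\sum_{\ell=a}^{b}\alpha^{\ell-a}\,(v_\ell-\alpha v_{\ell+1}). \tag{2}
$$

### 2.3 Rollout

A heuristic $\mathcal H$ assigns to each state $s$ a policy $\mathcal H(s)$ for the remaining stages. Put

$$
V_k(s)=R_k^{\mathcal H(s)}(s),\qquad
Q_k(s,x)=r_k(s,x)+\alpha\,\mathbb E\big[V_{k+1}(s_{k+1})\mid s_k=s,\ x_{k+1}=x\big],
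$$

with $V_{N+1}=0$. A rollout policy $\pi$ takes $\pi_k(s)$ to be a maximizer of $Q_k(s,\cdot)$.

## 3 Rollout Performance Guarantees

In this section the heuristic is simulated to the last stage, as in YK's proof of their Theorem 1.

**Definition 1.** The heuristic $\mathcal H$ is *sequentially improving* if, for every $k$ and $s_k$, the successor $s_{k+1}$ generated by $\mathcal H(s_k)$ satisfies

$$
R_{k+1}^{\mathcal H(s_k)}(s_{k+1})\le V_{k+1}(s_{k+1})\quad\text{almost surely.}
$$

In words, restarting the heuristic along its own path does no harm. For $\alpha=1$ this is YK's Definition 3. Their sums also contain the stage-$k$ reward, which cancels because that sample has already been taken when $s_{k+1}$ is reached.

**Theorem 1.** *If $\mathcal H$ is sequentially improving and $\pi$ is a rollout policy, then $V_k(s)\le R_k^\pi(s)$ for all $k$ and $s$.*

*Proof.* Let $x$ be the point that $\mathcal H(s')$ samples first at a stage-$\ell$ state $s'$. By Definition 1 and then the choice of $\pi$,

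$$
V_\ell(s')\le Q_\ell(s',x)\le Q_\ell(s',\pi_\ell(s')).
$$

Along the path of $\pi$ started at $s_k=s$, this gives

$$
\mathbb E\big[V_\ell(s_\ell)-\alpha V_{\ell+1}(s_{\ell+1})\big]\le \mathbb E\, r_\ell(s_\ell,\pi_\ell(s_\ell)).
$$

Apply (2) to $v_\ell=\mathbb E V_\ell(s_\ell)$, with $a=k$ and $b=N$. ∎

Theorem 1 takes the surrogate at face value. The next section charges rollout for the surrogate's errors.

## 4 Choosing the Rolling Horizon

### 4.1 Profit and Error

Fix a stage $k$, a state $s_k$ and a bound $\bar e_k\ge0$. The profit function is $g_k(h)=\sum_{i=1}^h\phi(i)$, where $\phi\ge0$. Call an error function *admissible* if it is a measurable map $\mathcal E:\mathcal X\to[0,\bar e_k]$. The bound $\bar e_k$ is a hypothesis of the theorem, and its origin plays no role.

Choose $x_{k+1}=x$ and let the heuristic generate $x_{k+2},\dots,x_{N+1}$. Write $\mathbb E_x$ for expectation over this path. For a horizon $h\ge2$, put $m=\max\{h,N-k+1\}$. The modified rollout reward along the path is defined by $\tilde H_{k+m}=0$ and

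$$
\tilde H_{k+i-1}=p_i-e_i+\alpha\tilde H_{k+i},\qquad 2\le i\le m. \tag{3}
$$

Here $p_i=\phi(i)$ for $i\le h$, and $e_i=\mathcal E(x_{k+i})$ for $k+i\le N+1$. Each is zero otherwise. The score of rollout with horizon $h$ is

$$
B_h(\mathcal E)=\sup_{x}\ \mathbb E_x\big[g_k(1)+\alpha\tilde H_{k+1}\big]. \tag{4}
$$

YK call a horizon feasible when this score is at least the greedy score $G$. Three points are implicit in their text.

1. **The recursion.** YK display only the step $i=2$ of (3). The later profits are the increments of their profit function, and the errors run through $x_{N+1}$, as in their proof. Repeating $\phi(2)$ at every step would instead give a score that does not depend on $h$.
2. **The greedy score.** YK describe both $G$ and $g_k(1)$ as the reward for horizon one, so we take $G=g_k(1)$. Their proof records only $G\ge g_k(1)$, which is not enough.
3. **The meaning of equivalence.** The set (1) depends on $\mathcal E$ only through its bound, and its inequality is strict. It therefore describes strict gain under every admissible error.

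Sec. 5.2 shows that the theorem fails without the last two conventions. Corollary 1 gives the exact answer when they are dropped.

### 4.2 The Main Theorem

**Theorem 2 (The Rolling Horizon Theorem).** *For every $h\ge2$ and $\alpha\in[0,1]$,*

$$
\min_{\mathcal E\ \mathrm{admissible}}B_h(\mathcal E)-g_k(1)
=\alpha\Big(\sum_{i=2}^{h}\alpha^{i-2}\phi(i)-\bar e_k\,\frac{1-\alpha^{N-k}}{1-\alpha}\Big). \tag{5}
$$

*Hence every $h\in h^*$ is feasible for every admissible error function. For $\alpha>0$, the set $h^*$ consists exactly of the horizons that score strictly more than the greedy algorithm for every admissible error function.*

*Proof.* By (2) and (3), on every path,

$$
\tilde H_{k+1}=\sum_{i=2}^{h}\alpha^{i-2}\phi(i)-\sum_{i=2}^{N-k+1}\alpha^{i-2}\mathcal E(x_{k+i}). \tag{6}
$$

The last sum is at most $\bar e_k(1-\alpha^{N-k})/(1-\alpha)$, with equality on every path when $\mathcal E\equiv\bar e_k$. Substituting in (4) gives (5). The remaining claims are read from the sign of its right side. ∎

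By (5), when $\alpha>0$, allowing ties with the greedy algorithm just changes $>$ to $\ge$ in (1). When $\alpha=0$, every horizon ties.

Equation (6) also determines the feasible set of YK's Theorem 2 for any single error function and any greedy score.

**Corollary 1.** *Let $\alpha>0$, let $\mathcal E$ be admissible and let $G\in\mathbb R$. Then $B_h(\mathcal E)\ge G$ if and only if*

$$
\sum_{i=2}^{h}\alpha^{i-2}\phi(i)\ \ge\ \inf_x\,\mathbb E_x\Big[\sum_{i=2}^{N-k+1}\alpha^{i-2}\mathcal E(x_{k+i})\Big]+\frac{G-g_k(1)}{\alpha}.
$$

*Proof.* Substitute (6) in (4) and rearrange. ∎

Like YK's theorem, these statements compare penalized scores. They do not bound the regret on the true objective.

## 5 Case Study

### 5.1 Guarantees for the Knowledge Gradient

YK take the knowledge gradient, with one or several information sources (Poloczek et al., 2017), as their heuristic. Its guarantee needs no property specific to that acquisition function.

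**Corollary 2.** *Suppose a heuristic always maximizes a given acquisition function of the current state, with a fixed rule for ties. Then its rollout policy earns at least as much as the heuristic in expectation.*

*Proof.* The heuristic uses the same rules wherever it is started. So Definition 1 holds with equality, and Theorem 1 applies. ∎

### 5.2 Why the Conventions Are Needed

Take $N=2$, $k=1$, $\mathcal X=\{0,1\}$, $\bar e_k=1$ and $\alpha>0$. Let the heuristic always sample $0$. Then

$$
B_2(\mathcal E)=g_1(1)+\alpha\big(\phi(2)-\mathcal E(0)\big),\qquad 2\in h^*\iff\phi(2)>1 .
$$

**A single error function.** Let $\mathcal E(0)=0$, $\mathcal E(1)=1$ and $\phi(2)=1/2$. Rollout wins strictly, yet $2\notin h^*$. So (1) is not necessary for a particular $\mathcal E$, even when $\bar e_k=\sup\mathcal E$.

**Ties.** Let $\mathcal E\equiv1$ and $\phi(2)=1$. The two scores are equal, so horizon two is feasible, yet $2\notin h^*$. So (1) characterizes strict gain only.

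**A larger greedy score.** Suppose $G=g_1(1)+\Delta$ for some $\Delta>0$. Let $\mathcal E\equiv1$ and $\phi(2)=1+\Delta/2$. Then $2\in h^*$, yet $B_2(\mathcal E)=g_1(1)+\alpha\Delta/2<G$. So no positive gap between $G$ and $g_k(1)$ can be allowed.

## 6 Literature Review

### 6.1 Rollout Improvement

Sequential consistency and sequential improvement are due to Bertsekas, Tsitsiklis and Wu (1997). Their proof by a monotone chain of trajectories is presented in Bertsekas (2020, Proposition 2.1). Goodson, Thomas and Ohlmann (2017) develop the stochastic framework that YK follow. Sengupta (2026, Theorem B.5) gives a recent version for multistep lookahead. Our proof of Theorem 1 is the standard policy improvement argument, in the telescoped form of the performance difference lemma of Kakade and Langford (2002).

### 6.2 Nonmyopia and Model Error

Lam, Willcox and Wolpert (2016) brought rollout to BO. Later treatments include Lee et al. (2020, 2021) and Bertsekas (2022), which quote the improvement property from the dynamic programming literature. The profit and error model of Sec. 4 and the threshold (1) belong to YK. Accumulating per-step model errors into a geometric sum is a familiar idea from the simulation lemma (Kearns and Singh, 2002; see Lobel and Parr, 2024, for a tight form). Our contribution is to observe that in YK's model this sum is the exact worst case, which proves their theorem in both directions at once.

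## Conclusion

The modified rollout reward is a discounted profit minus a discounted error, and the error is largest when it is constantly equal to its bound. The Rolling Horizon Theorem states when the profit exceeds that largest error. Relating the profit function and the error penalty to performance on the true objective is a separate question, which this model does not answer.
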